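# Stragglers Add in Quadrature: Time-Optimal Hybrid Federated Learning with Low-Rank Delay Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid federated learning trains a joint model with a fast synchronous kernel and several slow devices, called stragglers. We determine how much time the stragglers must cost when the objectives are convex and Lipschitz, with no smoothness or similarity assumption. Suppose that straggler $i$ has delay $\tau_i$ and that its objective depends on $d_i$ directions of the model. We give an asynchronous algorithm that reaches high accuracy in time $\tilde O\big((\sum_i d_i\tau_i^2)^{1/2}\big)$. Each reply updates a Taylor model at the server by only $O(\sqrt{d_i})$ outer products. We prove a matching lower bound for all randomized protocols with polynomially many local gradient evaluations, whatever their message size. It holds for any bounded number of stragglers, and for many stragglers on large orthogonal blocks. With a bounded number of stragglers in dimension $d$, the algorithm uses $\tilde O(\sqrt d)$ exchanges and $\tilde O(d)$ vectors in total. It thus has both the round count of interior-point methods and the communication volume of cutting-plane methods.

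## 1 Introduction

In federated learning (FL), a server minimizes a sum of objectives held by remote devices. Some devices answer late. They cannot be dropped, because their data may differ from everyone else's, and waiting for them slows every round.

Li, Qu, Tang and Lu [1] proposed Hybrid Federated Learning (HFL) for this setting. A synchronous kernel keeps training while the server merges late replies. It corrects each late reply by a Taylor expansion, with an outer product in place of the Hessian. They state a rate of $O(1/(t+\tau))$ under smoothness and bounded dissimilarity.

This design raises two questions. What is the least time in which any hybrid method can finish, given the individual delays? And can a few outer products replace a Hessian without losing that speed?

We answer both for convex objectives at high accuracy. The governing quantity is

$$T_\star=\Big(\sum_{i=1}^N d_i\tau_i^2\Big)^{1/2}.$$

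Our contributions are as follows.

- We give an algorithm with running time $\tilde O(T_\star)$. A synchronous barrier method guarantees $\tilde O(\tau_{\max}(\sum_i d_i)^{1/2})$, which can be polynomially larger.
- We show that $\lceil\sqrt{d_i+1}\,\rceil$ outer products per reply always suffice. Over a single link that carries one vector per unit of time, the running time is $\tilde O(d+\tau\sqrt d)$.
- We prove an $\Omega(T_\star)$ lower bound under the conditions given in the abstract. It allows adaptive local training and unlimited messages, so it covers every compensation scheme with a polynomial oracle budget.

**Paper organization.** Section 2 gives the model and Section 3 the algorithm. Section 4 states the results and Section 5 concludes. In the supplementary material, Section A discusses related work and Section B contains the proofs.

## 2 Background

### 2.1 FL Objective

The problem is

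$$\min_{w\in\mathbb R^d,\ \|w\|\le1}\ F(w)=F_0(w)+\sum_{i=1}^N F_i(A_iw).$$

The server and the synchronous kernel act as one party, which holds $F_0$. Straggler $i$ holds $F_i$. The public matrix $A_i\in\mathbb R^{d_i\times d}$ has orthonormal rows and selects the part of the model that this straggler uses. The usual FL objective has $A_i=I$. We put $A_0=I$ and $d_0=d$.

Each party accesses its own function through a value and subgradient oracle. Stragglers communicate only with the server. We charge the whole round trip to the uplink: the server's messages arrive at once, and those of straggler $i$ take a known time $\tau_i\ge1$. Local work is limited by the number of oracle calls.

| Symbol | Meaning |
|---|---|
| $n_i$ | $d_i+1$ |
| $\tau_0$ | $n_0^{-1/2}$, an artificial delay given to the kernel |
| $\nu$ | $\sum_{i=0}^N n_i\tau_i^2$, at most $3T_\star^2$ |
| $S$ | $\sum_{i=0}^N\tau_i^{-2}$, at most $d+1+T_\star^2$ |
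| $\lVert v\rVert_C$ | $(v^\top Cv)^{1/2}$ |
| $\operatorname{dist}(C,C')$ | $\lVert\log(C^{-1/2}C'C^{-1/2})\rVert_F$ |

The last entry is the Riemannian distance on positive definite matrices. The notation $\tilde O$ hides powers of $\log(2dT_\star/\varepsilon)$, where $\varepsilon$ is the target error.

### 2.2 Design Motivation

A Taylor expansion of a nonsmooth function can fail after an arbitrarily short step, so each device first smooths its objective. More smoothing keeps a reply valid for longer, but it also adds bias. We smooth device $i$ at a temperature proportional to $\tau_i^2$. Its reply then stays valid for time $\tau_i$, and its bias is proportional to $d_i\tau_i^2$.

The smoothed Hessian changes slowly in Frobenius norm. Correcting only its worst few directions in each reply therefore keeps all directions accurate.

## 3 Hybrid Path Following

### 3.1 Outline

Subtract constants so that $F_i(0)=0$. For $0\le i\le N$ define

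$$K_i=\{(y,r)\in\mathbb R^{d_i}\times\mathbb R:\ \|y\|\le1,\ r\ge F_i(y)\}.$$

Let $V$ be the subspace of vectors $x=(x_0,\dots,x_N)$ of the form $x_i=(A_iw,r_i)$, and define $c$ by $c\cdot x=\sum_ir_i$. The problem is to minimize $c\cdot x$ over $V\cap\prod_iK_i$.

For $\eta\in\mathbb R^{n_i}$ with negative last coordinate, consider the density proportional to $e^{\eta\cdot z}$ on $K_i$. Write $m_i(\eta)$ for its mean and $C_i(\eta)$ for its covariance. These are the gradient and Hessian of its log-partition function. The mean plays the role of a locally trained model.

The server maintains $x\in V$, a scalar $\beta>0$, and vectors $\eta_i$ with

$$(\tau_i^2\eta_i)_{i=0}^N\in-\beta c+V^\perp. \tag{1}$$

In particular, the last coordinate of $\eta_i$ is $-\beta/\tau_i^2$. The server increases $\beta$ while keeping every disagreement $e_i=x_i-m_i(\eta_i)$ small.

### 3.2 Low-Rank Delay Compensation

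Let $\chi=O(\sqrt{\log 2d})$, with $\chi\ge1$, be the constant in Lemma 1 below. Set

$$\lambda=200\chi\log(6\sqrt{S\nu}),\qquad \alpha=\frac1{250\chi\lambda},\qquad \delta=\frac{\alpha}{2\sqrt\nu}.$$

**Taylor Expansion.** The server stores a matrix $R_i\approx C_i(\eta_i)$ and predicts that $m_i$ moves with velocity $R_i\dot\eta_i$. Given corrections $g_i$, it solves

$$v\in V,\qquad(\tau_i^2u_i)_i\in V^\perp,\qquad v_i-R_i(\delta\eta_i+u_i)=-g_i\quad(0\le i\le N). \tag{2}$$

This system has a unique solution. Indeed, $v$ is the projection of $(\delta R_i\eta_i-g_i)_i$ onto $V$ in the inner product $\sum_i\tau_i^2a_i^\top R_i^{-1}b_i$.

**Approximation of the Hessian.** On receiving $\eta_i$, the device computes estimates $\hat m_i$ and $\hat C_i$ with

$$\|\hat m_i-m_i(\eta_i)\|_{C_i(\eta_i)^{-1}}\le\alpha,\qquad \operatorname{dist}(\hat C_i,C_i(\eta_i))\le\alpha. \tag{3}$$

It diagonalizes $R_i^{-1/2}\hat C_iR_i^{-1/2}=\sum_le^{z_l}p_lp_l^\top$. Let $J$ index the $k_i=\lceil\sqrt{n_i}\,\rceil$ largest values of $|z_l|$. Both sides then make the update

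$$R_i\leftarrow R_i+\sum_{l\in J}(e^{z_l}-1)(R_i^{1/2}p_l)(R_i^{1/2}p_l)^\top. \tag{4}$$

**Adaptive Weights.** Suppose the latest reply of device $i$ answers a request made at time $s$. The server uses its saved copy of $x_i(s)$ to form $\hat e_i=x_i(s)-\hat m_i$ and $\hat\gamma_i=\|\hat e_i\|_{R_i^{-1}}$. It sets

$$W=\Big(\sum_{i=0}^N\frac{e^{2\lambda\hat\gamma_i}}{\tau_i^2}\Big)^{1/2},\qquad q_i=\frac{\alpha e^{\lambda\hat\gamma_i}}{\tau_i^2W},\qquad g_i=q_i\frac{\hat e_i}{\hat\gamma_i}, \tag{5}$$

with $g_i=0$ if $\hat e_i=0$. Note that $\sum_i\tau_i^2q_i^2=\alpha^2$.

### 3.3 Algorithm Description

Let $\beta_0=c_0\alpha n_0^{-3/2}$ for a small absolute constant $c_0$, and put $b_i=\beta_0/\tau_i^2$. The initial state needs no communication:

$$\beta=\beta_0,\quad\eta_i=(0,-b_i),\quad x_i=\hat m_i=(0,1/b_i),\quad R_i=\hat C_i=\operatorname{diag}\Big(\frac{I}{d_i+2},\,b_i^{-2}\Big).$$

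We regard these estimates as replies to requests made at time $0$.

**Algorithm 1: device $i$.**

1. Receive $\eta_i$ and compute estimates satisfying (3).
2. Send $\hat m_i$ and the $k_i$ signed outer products in (4), each as a vector and a sign.

**Algorithm 2: server.**

1. At times $\tau_i,2\tau_i,\dots$, send $\eta_i$ to device $i$ and save $x_i$. Simulate device $0$ internally, with delay $\tau_0$.
2. At time $0$, and whenever replies arrive, incorporate them and compute (5) and (2).
3. Until the next arrival, move at the constant velocities $\dot x=v$, $\dot\eta_i=\delta\eta_i+u_i$ and $\dot\beta=\delta\beta$. The right-hand sides are frozen at their values in step 2.
4. When $\beta=2\nu/\varepsilon$, output the model $w$ contained in $x$.

Step 3 preserves both $x\in V$ and (1).

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1.** Each $F_i$ is convex and $1$-Lipschitz.

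Other Lipschitz constants and radii only rescale $\varepsilon$.

**Definition 1.** A *$Q$-query protocol* is a randomized protocol in the model of Section 2.1 in which each party makes at most $Q$ oracle calls. The calls may be adaptive. The messages may have any size, content and frequency.

### 4.2 Optimization Analysis

**Theorem 1 (upper bound).** Let Assumption 1 hold and let $0<\varepsilon<1$. If the estimates satisfy (3), then Algorithms 1 and 2 output a feasible $w$ with $F(w)-\min F\le\varepsilon$ by time

$$O\big(T_\star\log^2(2dT_\star)\,\log(2dT_\star/\varepsilon)\big).$$

Each request to device $i$ is one vector in $\mathbb R^{d_i+1}$. Each reply is $k_i+1$ such vectors and $k_i$ signs. The algorithms can be implemented as a $Q$-query protocol with $Q=\operatorname{poly}(d,T_\star,\log(2/\varepsilon))$ and success probability at least $0.9$.

**Corollary 1 (rounds and bandwidth).** Let $N=O(1)$, $A_i=I$ and $\tau_i=\tau$. Then $\tilde O(\sqrt d)$ exchanges and $\tilde O(d)$ vectors suffice simultaneously. If each link carries only $b$ vectors per unit of time, the running time is $\tilde O(d/b+\tau\sqrt d)$.

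The second claim follows by running the algorithm with delay $\tau+O(\sqrt d/b)$.

**Theorem 2 (lower bound).** Put $\ell=\log(8(Q+1)d^3)$ and fix $0<\kappa\le1$. Let $\mathcal I$ be a set of stragglers whose matrices $A_i$ have mutually orthogonal row spaces and whose dimensions satisfy $d_i\ge256\ell^2$. Consider any $Q$-query protocol whose server outputs $w$ before time

$$\Big(\kappa-\Big(\sum_{i\in\mathcal I}\frac1{d_i}\Big)^{1/2}\Big)\Big(\sum_{i\in\mathcal I}d_i\tau_i^2\Big)^{1/2}.$$

There are differentiable functions satisfying Assumption 1 for which, with probability at least $3/4$,

$$F(w)-\min F>\frac{e^{-48\kappa^2\ell}}{2d^{3/2}}.$$

**Corollary 2 (optimal time).** Take $Q=(2dT_\star)^{c_1}$ and $\varepsilon=(2dT_\star)^{-c_2}$, where $c_1$ is a sufficiently large constant and $c_2=50(c_1+7)$. Suppose that every $d_i\ge256\ell^2$ and that one of the following holds:

- $N=O(1)$;
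- the row spaces are mutually orthogonal and $\sum_{i\ge1}1/d_i\le1/4$.

Then the least time in which a $Q$-query protocol reaches error $\varepsilon$ with probability $0.9$ on every instance is $\tilde\Theta(T_\star)$.

For the lower bound, take $\kappa=1$. In the first case, $\mathcal I$ is a single straggler maximizing $d_i\tau_i^2$. In the second, it contains all the stragglers.

**Discussion.** Alone, straggler $i$ costs about $\tau_i\sqrt{d_i}$. In the regimes of Corollary 2, several stragglers cost the Euclidean norm of their individual costs. For example, let $N$ stragglers have equal dimensions, with one of delay $\sqrt N$ and the others of delay $1$. The slow device changes $T_\star$ by less than a factor $\sqrt2$, whereas it multiplies the synchronous bound by $\sqrt N$.

The results have three limits. For many overlapping stragglers, the two bounds can differ by a factor $\tilde O(\sqrt N)$. We do not prove that the communication volume is optimal. Finally, the local work is polynomial but much heavier than a few epochs of SGD.

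## 5 Conclusion

For convex hybrid FL at high accuracy, time $\tilde O((\sum_id_i\tau_i^2)^{1/2})$ always suffices, and it is necessary under the conditions of Corollary 2. The two ingredients of HFL, a Taylor model and outer products, attain this bound once each device is smoothed according to its own delay.

# Supplementary

## A Related Work

**Federated learning with delays.** Taylor compensation by outer products is due to Zheng et al. [2], and [1] applies it to the hybrid setting. Tyurin and Richtárik [3] and Maranjyan and Richtárik [4] obtain dimension-free optimal time bounds for smooth stochastic problems. With heterogeneous data, their optimization term is multiplied by the slowest delay. Gradient sliding [5] queries smooth summands at different frequencies, with bounds that depend on smoothness.

**Communication at high accuracy.** Cutting-plane protocols use $\tilde O(d)$ sequential exchanges of vectors [6, 7]. For a bounded number of parties, path following with the entropic barrier [8] uses $\tilde O(\sqrt d)$ exchanges. Sending its Hessians costs $\tilde O(d^{5/2})$ numbers, against $\tilde O(d^2)$ in Corollary 1. Ghadiri et al. [9] reduce the communication of interior-point methods for linear programs. Dong et al. [10] minimize decomposable convex sums with $\tilde O(\sum_id_i)$ sequential oracle calls.

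**Techniques for the upper bound.** The closest method is the weighted robust interior-point method of Dong, Lee and Ye [11], which builds on [12, 13]. We take the block weights and the exponential potential from that line of work. Frobenius stability of the entropic barrier is due to Laddha, Lee and Vempala [14], using an argument of Eldan [15]. Low-rank maintenance inside interior-point methods appears in [16, 17], and our Lemma 2 adapts the greedy zeroing argument of Dietz and Sleator [18]. What we add is the choice of weights $\tau_i^2$, the analysis under delayed replies, and the worst-case rank bound for every reply.

**Techniques for the lower bound.** Chains whose links alternate between parties come from Arjevani and Shamir [19]. Their multi-round bounds assume a restricted class of algorithms. Hiding a chain by random rotation is standard [20]. Our use of a ball to conceal undiscovered directions is inspired by the wall function of Bubeck et al. [21]. Their $\tilde\Omega(\sqrt d)$ bound concerns non-adaptive batches of queries. Theorem 2 allows adaptive local work and combines the costs of different devices.

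## B Proofs

### B.1 Upper Bound

**Lemma 1.** Let $Z$ have density proportional to $e^{\eta\cdot z}$ on a closed convex set $K\subset\mathbb R^n$, where $2\le n\le d+1$. Let $m$ be its mean and $C$ its covariance.

(a) $\eta\cdot(z-m)\le n$ for all $z\in K$, and $\|\eta\|_C^2\le n$.

(b) If $\|z-m\|_{C^{-1}}\le1/3$, then $z\in K$.

(c) As $\eta$ varies, $\|C^{-1/2}\dot CC^{-1/2}\|_F\le\chi\|\dot\eta\|_C$, where $\chi=O(\sqrt{\log2d})$.

*Proof.* Every log-concave density $p$ on $\mathbb R^n$ satisfies $\log\sup p-\mathbb E\log p(Z)\le n$ [22] and $\operatorname{Var}\log p(Z)\le n$ [23]. This gives (a).

A real log-concave variable with mean $0$ and variance $1$ has density at most $1$ and is nonnegative with probability at least $1/e$ [24]. Its support therefore reaches $1/e$. Applying this to every linear functional gives (b).

For (c), put $X=C^{-1/2}(Z-m)$ and $h=C^{1/2}\dot\eta$. The matrix to be bounded is $H=\mathbb E[(h\cdot X)XX^\top]$. Klartag [25] proved that isotropic log-concave vectors satisfy $\operatorname{Var}f(X)\le P\,\mathbb E\|\nabla f(X)\|^2$ with $P=O(\log n)$. Hence

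$$\|H\|_F^2=\operatorname{Cov}(h\cdot X,\ X^\top HX)\le2\sqrt P\,\|h\|\,\|H\|_F.\qquad\blacksquare$$

**Lemma 2.** Let $\hat C^0,\hat C^1,\dots$ be positive definite $n\times n$ matrices whose consecutive distances are at most $\omega$. Start from $R=\hat C^0$ and apply (4), with $k\le n$ outer products, for each new matrix. After every update, all eigenvalues of $R^{-1}\hat C$ have logarithms of absolute value at most $3\omega\sqrt n/k$.

*Proof.* Let $z$ be the sorted vector of these logarithms. The distance is invariant under congruence and satisfies $\operatorname{dist}(A,B)\ge\|\log A-\log B\|_F$ [26, Chapter 6]. By the Hoffman–Wielandt inequality, passing to the next $\hat C$ moves $z$ by at most $\omega$ in Euclidean norm. The update (4) then sets the $k$ entries of largest magnitude to zero.

Let $M_j$ be the average of the $j$ largest magnitudes. We show by induction on the updates that

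$$M_j\le\frac\omega k(3\sqrt n-2\sqrt j)\qquad(1\le j\le n).$$

Initially $z=0$. Moving $z$ raises $M_j$ by at most $\omega/\sqrt j$.

If $j+k\le n$, the new $M_j$ is at most the value of $M_{j+k}$ just before zeroing. This is at most

$$\frac\omega k\Big(3\sqrt n-2\sqrt{j+k}+\frac k{\sqrt{j+k}}\Big)\le\frac\omega k(3\sqrt n-2\sqrt j).$$

If $j+k>n$, we use that the $n-k$ surviving entries are the smallest ones. The new $M_j$ is at most

$$\frac{n-k}j\Big(\frac{\omega\sqrt n}k+\frac\omega{\sqrt n}\Big)=\frac\omega k\cdot\frac{n^2-k^2}{j\sqrt n}\le\frac\omega k\cdot\frac{2n-j}{\sqrt n}\le\frac\omega k(3\sqrt n-2\sqrt j).$$

Taking $j=1$ proves the lemma. $\blacksquare$

**Lemma 3.** If $c_0$ is small enough, the initial estimates satisfy (3).

*Proof.* The initial law is that of $(y,F_i(y)+\xi/b_i)$. Here $y$ has density proportional to $e^{-b_iF_i(y)}$ on the unit ball, and $\xi$ is an independent standard exponential variable.

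Use the coordinates $(\sqrt{d_i+2}\,y,\ b_ir-1)$. In them the estimates are $0$ and $I$, and they are exact when $F_i=0$. In general $|F_i|\le1$ on the ball. So the density of $y$ changes by a factor within $e^{\pm2b_i}$, and the last coordinate moves by at most $b_i$.

The mean therefore has norm $O(b_i)$, and the covariance is within $O(b_i)$ of $I$ in operator norm. Both errors in (3) are $O(b_i\sqrt{n_i})=O(c_0\alpha)$. $\blacksquare$

Write $C_i=C_i(\eta_i(t))$ and $\gamma_i=\|e_i\|_{C_i^{-1}}$. Put $\zeta=25\alpha\chi=1/(10\lambda)$, which is less than $10^{-3}$.

**Lemma 4.** If (3) holds for every reply, then at all times and for all $i$,

$$e^{-\zeta}C_i\preceq R_i\preceq e^\zeta C_i,\qquad\gamma_i\le\frac1{100\chi}. \tag{6}$$

*Proof.* Suppose (6) holds on $[0,t_1)$, where $t_1=0$ is allowed. We prove strictly stronger bounds on $[0,t_1]$. The state is continuous, and each $R_i$ is piecewise constant and right-continuous. Hence (6) extends beyond $t_1$, which proves the lemma.

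*Step 1: speed.* By (2), $v_i-R_iu_i=\delta R_i\eta_i-g_i$ and $\sum_i\tau_i^2u_i\cdot v_i=0$. Lemma 1(a) and (6) give $\delta(\sum_i\tau_i^2\|\eta_i\|_{R_i}^2)^{1/2}\le0.6\alpha$. Therefore

$$\sum_i\tau_i^2\big(\|v_i\|_{R_i^{-1}}^2+\|u_i\|_{R_i}^2\big)\le(1.6\alpha)^2.$$

Put $\sigma_i=\|\dot\eta_i\|_{C_i}$. Using (6) again, on $[0,t_1)$ we have

$$\sum_i\tau_i^2\sigma_i^2\le9\alpha^2,\qquad\sum_i\tau_i^2\|\dot x_i\|_{C_i^{-1}}^2\le9\alpha^2. \tag{7}$$

*Step 2: the Hessian model.* By (7) and Lemma 1(c), $C_i$ moves at Riemannian speed at most $3\alpha\chi/\tau_i$. Consecutive estimates $\hat C_i$ are thus at distance at most $5\alpha\chi$. By Lemma 2, $R_i$ is within a factor $e^{\pm15\alpha\chi}$ of the estimate in the latest reply.

That reply answers a request made at most $2\tau_i$ earlier. Adding the estimation error and the later drift, $R_i$ is within a factor $e^{\pm22\alpha\chi}$ of $C_i$. This improves the first part of (6).

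*Step 3: stale disagreements.* Since $\dot e_i=\dot x_i-C_i\dot\eta_i$, (7) gives $\|\dot e_i\|_{C_i^{-1}}\le6\alpha/\tau_i$. Over time $2\tau_i$ the norm changes by a factor of at most $e^{3\alpha\chi}$. Together with (3), this yields

$$\|\hat e_i-e_i\|_{C_i^{-1}}\le14\alpha\le0.6\zeta.$$

With (6), it follows that $|\hat\gamma_i-\gamma_i|\le\zeta$.

*Step 4: the potential.* By (2), $\dot e_i=-g_i+(R_i-C_i)\dot\eta_i$. The second term contributes at most $(e^\zeta-1)\sigma_i\le\sigma_i/200$ to $\dot\gamma_i$. The change of norm contributes at most $\chi\sigma_i\gamma_i/2\le\sigma_i/200$.

If $\gamma_i\ge10\zeta$, the term $-g_i$ contributes at most

$$-q_i\,\frac{\gamma_i-\zeta}{\gamma_i+\zeta}\le-0.8q_i.$$

Otherwise it contributes at most $1.1q_i$. Since $10\zeta=1/\lambda$, for almost every time

$$\dot\gamma_i\le-0.8q_i+1.9q_i\mathbf 1[\lambda\gamma_i<1]+0.01\sigma_i.$$

Let $\Psi=\sum_ie^{\lambda\gamma_i}$. By Step 3, $e^{\lambda\gamma_i}$ and $e^{\lambda\hat\gamma_i}$ agree within a factor $e^{0.1}$. Using (5), (7) and Cauchy–Schwarz,

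$$\frac{\dot\Psi}{\lambda\alpha}\le-0.8e^{-0.1}W+1.9e^{2.1}\frac SW+0.03e^{0.1}W\le-\frac23W+\frac{16S}W.$$

Cauchy–Schwarz also gives $\Psi\le e^{0.1}W\sqrt\nu$. Thus $\Psi\ge6\sqrt{S\nu}$ implies $W^2>24S$, and hence $\dot\Psi<0$.

Initially $\Psi\le e(N+1)\le e\sqrt{S\nu}$. So $\Psi\le6\sqrt{S\nu}$ on $[0,t_1]$. By the choice of $\lambda$, this gives $\gamma_i\le1/(200\chi)$. $\blacksquare$

**Proof of Theorem 1.**

*Accuracy.* Lemmas 4 and 1(b) show that $x_i\in K_i$. Hence $w$ is feasible and $F(w)\le c\cdot x$. For any points $z_i\in K_i$, Lemma 1(a) gives

$$\sum_i\tau_i^2\eta_i\cdot(z_i-x_i)\le\sum_i\tau_i^2(n_i+\sqrt{n_i}\,\gamma_i)\le2\nu. \tag{8}$$

If $z\in V$, the left side equals $\beta\,c\cdot(x-z)$ by (1). Choosing $z$ optimal gives $F(w)-\min F\le2\nu/\beta$.

*Time.* Velocities are refreshed at intervals of length at most $2\tau_0$, and $2\tau_0\delta\le1$. Hence $\beta(t)\ge\beta_0e^{\delta t/2}$. The algorithm stops by time $(2/\delta)\log(2\nu/(\beta_0\varepsilon))$, which is the stated bound.

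*Oracle calls.* Apply (8) to $z_i=(0,2)+\eta_i/\|\eta_i\|$, which lies in $K_i$. Using (1) and $r_i\ge-1$, we get

$$\sum_i\tau_i^2\|\eta_i\|\le2\nu+3(N+1)\beta.$$

So $\|\eta_i\|\le\operatorname{poly}(d,T_\star,1/\varepsilon)$ as long as all earlier estimates were accurate.

For $\eta_i=(\theta,-b)$, a sample is obtained by drawing $y$ from the density proportional to $e^{\theta\cdot y-bF_i(y)}$ on the ball. One then sets $r=F_i(y)+\xi/b$, with $\xi$ standard exponential. A log-concave density on the unit ball with $G$-Lipschitz logarithm can be sampled within total variation $p$ using $\operatorname{poly}(d,\log((G+2)/p))$ evaluations [27].

Standardized log-concave marginals have bounded fourth moments. By Chebyshev's inequality, $\operatorname{poly}(d,1/\alpha,1/p')$ samples give (3) except with probability $p'$. There are $\operatorname{poly}(d,T_\star,\log(2/\varepsilon))$ requests, so a union bound completes the proof. $\blacksquare$

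### B.2 Lower Bound

We hide a chain of directions whose links alternate between the kernel and the stragglers. The letters $u$, $a$ and $\theta$ have new meanings in this section.

**The chain.** Put $T=(\sum_{i\in\mathcal I}d_i\tau_i^2)^{1/2}$ and $s_i=\lfloor\kappa d_i\tau_i/T\rfloor$ for $i\in\mathcal I$. Then $s_i\le\sqrt{d_i}$, and

$$\sum_i\frac{s_i^2}{d_i}\le\kappa^2,\qquad\sum_is_i\tau_i\ge\Big(\kappa-\Big(\sum_i\frac1{d_i}\Big)^{1/2}\Big)T, \tag{9}$$

where the second inequality uses Cauchy–Schwarz. If all $s_i$ vanish, the theorem is vacuous.

Give the zero function to every straggler outside $\mathcal I$ or with $s_i=0$. Call the row spaces of the remaining stragglers *blocks*. All functions depend only on the projection of $w$ onto the sum of these blocks.

Choose $2s_i$ uniformly random orthonormal vectors in block $i$, independently across blocks. List them block by block as $u_1,\dots,u_M$, so that $M\le d$. Let $i(j)$ be the block of $u_j$. Define

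$$\rho_i=\sqrt{4\ell/d_i},\qquad\Lambda_i=2s_i\rho_i,\qquad\varphi_j=\Lambda_{i(j)}\rho_{i(j)}.$$

The assumption $d_i\ge256\ell^2$ gives $\rho_i\le1$, $\varphi_j\le1/2$ and $2s_i\le d_i/2$.

Set $a_1=1$ and $a_{j+1}=a_j(1-\varphi_j)/(1+\varphi_{j+1})$. Then

$$a_j-a_{j+1}=\varphi_ja_j+\varphi_{j+1}a_{j+1}. \tag{10}$$

By (9), $\sum_j\varphi_j\le16\kappa^2\ell$. Therefore

$$(1-\varphi_M)a_M\ge\prod_j\frac{1-\varphi_j}{1+\varphi_j}\ge e^{-3\sum_j\varphi_j}\ge e^{-48\kappa^2\ell}. \tag{11}$$

**The functions.** In block $i$, let $D_i$ be the convex hull of the ball of radius $\Lambda_i$ and the points $\pm2s_iu_j$ with $i(j)=i$. For $1\le j<M$, *link $j$* is the constraint

$$\theta\cdot(a_ju_j+a_{j+1}u_{j+1})\le a_j-a_{j+1}.$$

The parties receive the following sets.

- Straggler $i$ gets the set $\Theta_i$ of points in $D_i$ that satisfy the odd links in its block.
- The kernel gets the set $\Theta_0$ of points in $\prod_iD_i$ that satisfy all even links, together with $\theta\cdot u_1\le-1$ and $\theta\cdot u_M\le\varphi_M$.

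Put $\Delta=e^{-48\kappa^2\ell}/\sqrt d$ and $\mu=\Delta/(4d)$. The objective of party $i$ is $f_i/d$, where

$$f_i(w)=\max_{\theta\in\Theta_i}\Big\{\theta\cdot w-\frac\mu2\|\theta\|^2\Big\}.$$

This function is convex and differentiable. Its gradient is the projection of $w/\mu$ onto $\Theta_i$, which has norm at most $M\le d$. So Assumption 1 holds.

The point $w^\circ=d^{-1/2}\sum_ja_ju_j$ lies in the unit ball. Adding the constraints and using (11) gives

$$\sum_if_i(w^\circ)\le\frac{-a_1+\sum_{j<M}(a_j-a_{j+1})+\varphi_Ma_M}{\sqrt d}\le-\Delta. \tag{12}$$

**What a query reveals.** Fix $1\le k<M$. For a vector $w$, let $w_i^\perp$ be its component in block $i$ orthogonal to $u_1,\dots,u_k$. Call $w$ *$k$-generic* if

$$|u_j\cdot w|\le\rho_{i(j)}\|w_{i(j)}^\perp\|\qquad\text{for all }j>k.$$

Suppose party $i$ does not own link $k$. Then each of its constraints involves only indices at most $k$, or only indices above $k$. Define $\Theta_i^k$ and $f_i^k$ by deleting the constraints of the second kind, and deleting the points $\pm2s_{i(j)}u_j$ with $j>k$ from the convex hulls. The function $f_i^k$ depends only on $u_1,\dots,u_k$.

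**Lemma 5.** If party $i$ does not own link $k$ and $w$ is $k$-generic, then $f_i$ and $f_i^k$ have the same value and gradient at $w$.

*Proof.* Write $\Theta_i=D\cap P$ and $\Theta_i^k=D^k\cap P^k$. Here $D$ and $D^k$ are the products of convex hulls, and $P$ and $P^k$ are the polyhedra. Let $\theta$ be the projection of $w/\mu$ onto $\Theta_i^k$.

The set $\Theta_i^k$ is invariant under orthogonal maps of a block that fix $u_1,\dots,u_k$. By uniqueness of the projection, $\theta_b^\perp$ is a multiple of $w_b^\perp$ in each block $b$ of this party. Its norm is at most $\Lambda_b$. Genericity gives $|\theta\cdot u_j|\le\varphi_j$ for $j>k$. By (10), $\theta$ satisfies all deleted constraints, so $\theta\in\Theta_i$.

The polyhedron $P^k$ meets the interior of $D^k$: at $0$ for a straggler, and at $-u_1$ for the kernel. The sum rule for normal cones therefore gives

$$w/\mu-\theta=y+y',\qquad y\in N_{D^k}(\theta),\quad y'\in N_{P^k}(\theta)\subset N_P(\theta).$$

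Since $y'\in\operatorname{span}(u_1,\dots,u_k)$, each $y_b^\perp$ is also a multiple of $w_b^\perp$. For $j>k$ in block $b$, it follows that

$$2s_b|u_j\cdot y|\le2s_b\rho_b\|y_b\|=\Lambda_b\|y_b\|\le y_b\cdot\theta_b.$$

The last inequality holds because $\theta_b$ maximizes the inner product with $y_b$ over a set containing the ball of radius $\Lambda_b$. Restoring the deleted points thus leaves $\theta$ a maximizer, so $y\in N_D(\theta)$.

Hence $\theta$ is also the projection onto $\Theta_i$. The gradients agree, and so do the values. $\blacksquare$

**Lemma 6.** If $w$ is $(M-1)$-generic, then $\sum_if_i(w)\ge-\Delta/4$.

*Proof.* Let $b=i(M)$ and $h=w_b^\perp/\|w_b^\perp\|$, with $h=0$ if $w_b^\perp=0$. Take

$$\theta^{(i)}=-\sum_{j:\,i(j)=i}(-1)^ju_j\quad(i\ne0),\qquad\theta^{(0)}=\sum_{j<M}(-1)^ju_j+\rho_bh.$$

In each block $i$ where one of these vectors is nonzero, it is an average of $2s_i$ points of $D_i$. For the last block of $\theta^{(0)}$, one of those points is $\Lambda_bh$.

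Each vector satisfies the links of its party with equality. Also $\theta^{(0)}\cdot u_1=-1$ and $\theta^{(0)}\cdot u_M\le\rho_b^2\le\varphi_M$. So $\theta^{(i)}\in\Theta_i$ for every party.

The vectors sum to $\rho_bh-u_M$, and their squared norms sum to at most $2M$. Therefore

$$\sum_if_i(w)\ge\rho_b\|w_b^\perp\|-u_M\cdot w-\mu M\ge-\Delta/4.\qquad\blacksquare$$

**Proof of Theorem 2.** Set $t_0=0$ and $t_l=t_{l-1}+\tau_{i(2l)}$ for $1\le l\le M/2$. Then $t_{M/2}=\sum_is_i\tau_i$. By (9), the protocol outputs before this time.

During $[t_l,t_{l+1})$, assign *level* $2l+2$ to straggler $i(2l+2)$, and level $2l+1$ to every other party. These levels have three properties.

1. No party's level decreases.
2. A party at level $k$ does not own link $k$.
3. Any message that arrives before $t_{M/2}$ reaches a party whose level is at least that of the sender at the time of sending.

For the third property, note that a message sent by straggler $i(2l+2)$ during $[t_l,t_{l+1})$ arrives no earlier than $t_{l+1}$.

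Consider a modified run in which party $i$ receives answers from $f_i^k$ while at level $k$. By these properties, everything a party does at level $k$ is a function of the random seeds and $u_1,\dots,u_k$.

Conditional on that data, each $u_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d_{i(j)}/2$. By concentration on the sphere, a given query violates the genericity inequality for $u_j$ with probability at most

$$2\exp\big(-d_{i(j)}\rho_{i(j)}^2/4\big)=2e^{-\ell}.$$

The server's level is at most $M-1$, so the same bound applies to its output with $k=M-1$.

At most $d$ parties have nonzero functions. There are at most $d$ levels and $d$ indices $j$. The total failure probability is therefore at most $2(Q+1)d^3e^{-\ell}=1/4$.

Outside this failure event, Lemma 5 shows inductively that the true run coincides with the modified run. Lemma 6 and (12) then give

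$$F(w)-\min F\ge\frac{3\Delta}{4d}>\frac{e^{-48\kappa^2\ell}}{2d^{3/2}}.$$

Averaging over $u_1,\dots,u_M$ gives one fixed instance on which this holds with probability at least $3/4$. $\blacksquare$
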